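\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Local Receding Horizon Stabilization\\
for 2D Navier--Stokes Flows with Finitely Many Localized Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
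Azmi, Frei and Sauer proved that receding horizon control (RHC) without terminal conditions is suboptimal and locally exponentially stabilizing, in the $L^2$-norm, for the two-dimensional Navier--Stokes equations around a bounded and suitably regular trajectory. Their theorem requires sufficiently many piecewise constant actuators in a rectangle and a sufficiently long prediction horizon. We give a shorter proof under the same assumptions. Apart from the classical theory of weak solutions, it uses only the null controllability of the linearized system, on which the original proof also rests. One comparison on a fixed time interval bounds the infinite-horizon value function. One elementary inequality, applied to the implemented and to the discarded part of each prediction, then gives the theorem. No auxiliary feedback law, weighted function space or fixed-point argument is needed, and the radius of attraction and the decay constants do not depend on the horizon. An appendix recovers the accompanying theorem on local feedback stabilization.
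\end{abstract}

\noindent\textbf{Keywords:} receding horizon control, 2D Navier--Stokes equations, finite-dimensional control, stabilization

\noindent\textbf{MSC Classification:} 93C20, 35Q30, 49J20, 93D20

\section{Introduction}
The subject of this paper is the controlled flow
\begin{equation}\label{eq:NS}
\begin{aligned}
&\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\hat f+\sum_{i=1}^N u_i\Phi_i,\qquad \nabla\cdot y=0\quad\text{in }(0,\infty)\times\Omega,\\
&y=\hat h\ \text{ on }(0,\infty)\times\partial\Omega,\qquad y(0)=y_0,
\end{aligned}
\end{equation}
in a bounded connected open set $\Omega\subset\R^2$ with smooth boundary. The viscosity $\nu>0$ and the data $\hat f,\hat h$ are fixed. The actuators $\Phi_i$ are normalized indicator functions of the cells of a grid on a rectangle $\omega\subset\Omega$, and $u(t)\in\R^N$ is the control. The target is a solution $\hat y$ of \eqref{eq:NS} with $u=0$ and initial value $\hat y_0$. Thus the deviation $v:=y-\hat y$, which starts at $v_0:=y_0-\hat y_0$, is to be driven to zero.

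Fix $\beta>0$. For a horizon $T\in(0,\infty]$, the cost of a control $u$ acting from time $s\ge0$ on the deviation $v(s)=\bar v$ is
\begin{equation}\label{eq:J}
J_T(u;s,\bar v):=\int_s^{s+T}\ell(v(t),u(t))\,dt,\qquad
\ell(v,u):=\tfrac12\|v\|_{L^2(\Omega;\R^2)}^2+\tfrac\beta2|u|_2^2 .
\end{equation}
Receding horizon control (RHC) replaces the minimization of $J_\infty(\cdot\,;0,v_0)$ by the sequence of finite-horizon problems in Algorithm~\ref{alg}. These problems have no terminal cost and no terminal constraint.

\begin{algorithm}[htbp]
\caption{RHC($\delta,T$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sampling time $\delta>0$, finite horizon $T\ge\delta$, initial deviation $v_0$.
\ENSURE Control $u_{rh}$ and deviation $v_{rh}$ on $[0,\infty)$.
\FOR{$i=0,1,2,\dots$}
\STATE Put $t_i:=i\delta$. Choose a minimizer $u^i$ of $J_T(\cdot\,;t_i,v_i)$ in $L^2((t_i,t_i+T);\R^N)$, and let $v^i$ be its state.
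\STATE Put $(v_{rh},u_{rh}):=(v^i,u^i)$ on $[t_i,t_i+\delta)$ and $v_{i+1}:=v^i(t_i+\delta)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We give a short proof of the following theorem of Azmi, Frei and Sauer \cite[Theorem~2]{AFS}. Its precise form is Theorem~\ref{thm:main} below.

\medskip
\noindent\textbf{Theoretical result.} Let $\hat y$ satisfy the boundedness and regularity condition \eqref{RA}, let the actuator grid be fine enough, and let $\delta>0$. If $T$ is large and $\|v_0\|_{L^2}$ is small, then $v_{rh}$ decays exponentially in $L^2$, and the cost of $u_{rh}$ is at most a fixed multiple of the optimal infinite-horizon cost.

\subsection{Related Work}
Null controllability of the linearized Navier--Stokes system, in the form needed here, is due to Fern\'andez-Cara, Guerrero, Imanuvilov and Puel \cite{FGIP}. Barbu, Rodrigues and Shirikyan \cite{BRS} obtained finite-dimensional feedback stabilization to nonstationary flows, and they noted that $L^2$-smallness suffices in two dimensions. Shirikyan \cite[Theorem~3.1]{Shi} used a one-step contraction for the nonlinear two-dimensional system, with controls that are not piecewise constant, and iterated it. Lemmas~\ref{lem:step} and~\ref{lem:cost} follow that pattern. Our way of producing the contraction, by averaging a null control over small cells, is known for linear systems; see \cite{PR,Azmi}.

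The analysis of RHC without terminal conditions through bounds on the value function was developed in \cite{GR} in discrete time, in \cite{RA} in continuous time, and in \cite{AK,Azmi} for partial differential equations. The two inequalities in \eqref{eq:two} and the resulting suboptimality degree are versions of estimates from those works. Localization by sublevel sets of the value function appears in \cite{BGW,EWS}. In the recent scheme of \cite{AR}, a time at which the predicted state is smallest becomes the next sampling time. Here such a time occurs only inside a proof, and the sampling time is prescribed.

The proof in \cite{AFS} has four stages. It takes a stabilizing feedback for the linearized system from \cite[Propositions~3 and~4]{Azmi}. It proves an exponentially weighted estimate on the half-line for forcing in $H^{-1}$. It treats the nonlinear closed loop by a contraction mapping. Finally, it checks four structural properties and adapts the RHC argument of \cite[Theorem~1]{Azmi} to the $L^2$-norm.

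\subsection{Contributions}
The theorem belongs to \cite{AFS}, and the individual devices have the precedents just named. What we add is a direct route from null controllability to the conclusion.
\begin{itemize}
\item The first three stages are replaced by one comparison on a fixed interval and a geometric series (Lemmas~\ref{lem:step} and~\ref{lem:cost}). RHC only needs a bound on the value function, and an open-loop control provides one.
\item The fourth stage is reduced to two applications of Lemma~\ref{lem:switch}. Its hypothesis concerns the cost of a trajectory, so the predicted states never have to be kept in a small ball. As a result, the radius of attraction and the decay constants are independent of $T$, whereas in \cite{AFS} they may depend on it.
\item The feedback theorem \cite[Theorem~1]{AFS} is no longer needed for RHC. For completeness, we derive it from Lemma~\ref{lem:step} by an explicit formula.
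\end{itemize}
The proofs of our theorems invoke no result of \cite{AFS} or \cite{Azmi}. We do not discuss the model reduction or the numerical experiments of \cite{AFS}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} collects the energy estimate and the null controllability theorem. Section~\ref{sec:stab} contains the whole proof of the RHC theorem, and Section~\ref{sec:concl} closes with a few comments. The feedback theorem is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations and Functional Spaces}
Put $\bL^p:=L^p(\Omega;\R^p{}')$ with $\R^p{}':=\R^2$, that is, $\bL^p$ is the Lebesgue space of planar vector fields on $\Omega$. Let $H$ and $V$ be the closures in $\bL^2$ and $H^1_0(\Omega;\R^2)$ of the space $\mathcal D$ of smooth, compactly supported, divergence-free fields. We write $\|v\|:=\|v\|_{\bL^2}$ and $\|v\|_V:=\|\nabla v\|_{L^2}$, and identify $V\subset H\subset V'$. The orthogonal projection of $\bL^2$ onto $H$ is $\Pi$. The inequalities of Poincar\'e and Ladyzhenskaya read
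\[
\|v\|\le c_P\|v\|_V,\qquad \|v\|_{\bL^4}^2\le c_L\|v\|\,\|v\|_V\qquad(v\in V).
\]
Let $I_T(s):=(s,s+T)$. For a bounded interval $I$, the space $W(I)$ consists of all $v\in L^2(I;V)$ with $\partial_tv\in L^2(I;V')$. It embeds continuously in $C(\bar I;H)$ and compactly in $L^2(I;H)$ \cite[Chapter~III]{Temam}. We abbreviate
\[
\|v\|_{X(I)}^2:=\|v\|_{C(\bar I;H)}^2+\|v\|_{L^2(I;V)}^2 .
\]
For $v,\varphi\in V$, define $\langle\cA v,\varphi\rangle:=(\nabla v,\nabla\varphi)_{L^2}$ and
\[
\langle\cB(\hat y)v,\varphi\rangle:=-\int_\Omega(\hat y\otimes v+v\otimes\hat y):\nabla\varphi\,dx,\qquad
\langle\cN(v),\varphi\rangle:=-\int_\Omega(v\otimes v):\nabla\varphi\,dx .
\]
For divergence-free $\hat y$, the last two are the weak forms of $(\hat y\cdot\nabla)v+(v\cdot\nabla)\hat y$ and $(v\cdot\nabla)v$. If $|\hat y|\le R$, then
\begin{equation}\label{eq:bounds}
\|\cB(\hat y)v\|_{V'}\le2R\|v\|,\qquad
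\langle\cN(v),v\rangle=0,\qquad
\|\cN(v)\|_{L^2(I;V')}\le c_L\|v\|_{X(I)}^2 .
\end{equation}
The third bound follows from $\|\cN(v)\|_{V'}\le\|v\|_{\bL^4}^2$.

\subsection{Translated system}
The following hypothesis of \cite{AFS} is in force throughout.

\begin{assumption}
The reference solution $\hat y$ is global and divergence-free, and there are $\tau>0$, $\sigma>6/5$ and $R>0$ with
\begin{equation}\label{RA}\tag{RA}
\|\hat y\|_{L^\infty((0,\infty)\times\Omega)}
+\sup_{s\ge0}\|\partial_t\hat y\|_{L^2(I_\tau(s);\bL^\sigma)}
+\sup_{s\ge0}\|\nabla\hat y\|_{L^2(I_\tau(s);L^3)}\le R .
\end{equation}
\end{assumption}

The deviation $v=y-\hat y$ vanishes on $\partial\Omega$ and solves
\begin{equation}\label{eq:aux}
\partial_tv+\nu\cA v+\cB(\hat y)v+\theta\cN(v)=f,\qquad v(s)=\bar v,
\end{equation}
with $\theta=1$ and $f=\Pi\sum_iu_i\Phi_i$. The choice $\theta=0$ gives the linearized system. A \emph{solution} on a bounded interval $I$ is an element of $W(I)$ that satisfies \eqref{eq:aux} in $L^2(I;V')$. On a half-line, this is required on each bounded subinterval. Solutions on adjacent intervals that agree at the common endpoint concatenate to a solution.

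\begin{proposition}\label{prop:energy}
Let $\theta\in\{0,1\}$, $s\ge0$, $0<T<\infty$, $\bar v\in H$ and $f\in L^2(I_T(s);V')$. Then \eqref{eq:aux} has exactly one solution on $I_T(s)$, and
\begin{align}
\frac{d}{dt}\|v\|^2+\nu\|v\|_V^2&\le\nu^{-1}\bigl(2R\|v\|+\|f\|_{V'}\bigr)^2,\label{eq:diff}\\
\|v\|_{X(I_T(s))}&\le c(T)\bigl(\|\bar v\|+\|f\|_{L^2(I_T(s);V')}\bigr),\label{eq:energy}
\end{align}
where $c(T)$ is nondecreasing and depends only on $T,\nu,R$.
\end{proposition}

\begin{proof}
This is classical. By \eqref{eq:bounds}, testing with $v$ gives
$\frac12\frac{d}{dt}\|v\|^2+\nu\|v\|_V^2\le(2R\|v\|+\|f\|_{V'})\|v\|_V$.
Young's inequality yields \eqref{eq:diff}, and Gronwall's lemma yields \eqref{eq:energy}. Galerkin approximations obey the same bounds, so existence follows as in \cite[Chapter~III, \S3]{Temam}. If $w=v-\tilde v$ is the difference of two solutions with the same $f$, then
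$|\langle\cN(v)-\cN(\tilde v),w\rangle|=|\int_\Omega(w\cdot\nabla)v\cdot w\,dx|\le c_L\|v\|_V\|w\|\,\|w\|_V$.
Hence $\frac{d}{dt}\|w\|^2\le(2\nu)^{-1}(2R+c_L\|v\|_V)^2\|w\|^2$, which gives uniqueness and continuous dependence on $\bar v$.
\end{proof}

The only control-theoretic result that we import is the following. It concerns the linearized system with arbitrary $L^2$ controls, and it is also the starting point of \cite[Section~2.2 and Appendix~A]{AFS}.

\begin{proposition}[Null controllability \cite{FGIP}]\label{prop:null}
Assume \eqref{RA}, and let $\omega\subset\Omega$ be open and nonempty. There is $K>0$ with the following property. For all $s\ge0$ and $\bar v\in H$ there is $g\in L^2(I_\tau(s);\bL^2)$, vanishing outside $\omega$, such that $\|g\|_{L^2(I_\tau(s);\bL^2)}\le K\|\bar v\|$ and the solution $z$ of \eqref{eq:aux} with $\theta=0$ and $f=\Pi g$ satisfies $z(s+\tau)=0$.
\end{proposition}

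The constant $K$ is the same for all $s$. Indeed, the Carleman estimate of \cite{FGIP} involves the reference field only through the norms of $\hat y$ in $L^\infty$ and of $\partial_t\hat y$ in $L^2(\bL^\sigma)$, and \eqref{RA} bounds these uniformly in $s$.

\section{Stabilizability of RHC}\label{sec:stab}
Let $\omega\subset\Omega$ be an open rectangle with longer side $\bar I$. Divide each side into $m$ equal parts. This produces $m^2$ cells $R_j$ whose sides are at most $h:=\bar I/m$. The set $\cU_\omega=\{\Phi_1,\dots,\Phi_N\}$ of actuators consists of the $N=2m^2$ fields
\[
\Phi_{2j-1}:=|R_j|^{-1/2}(1_{R_j},0),\qquad \Phi_{2j}:=|R_j|^{-1/2}(0,1_{R_j}).
\]
They are orthonormal in $\bL^2$. Hence $\bB u:=\Pi\sum_iu_i\Phi_i$ satisfies $\|\bB u\|\le|u|_2$ and $\|\bB u\|_{V'}\le c_P|u|_2$. The \emph{state} of a control $u$ is the solution of \eqref{eq:aux} with $\theta=1$ and $f=\bB u$.

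The orthogonal projection $P$ of $\bL^2$ onto $\spn\cU_\omega$ takes cell averages. The Poincar\'e inequality on each cell gives $\|P\varphi-\varphi\|_{L^2(\omega)}\le(h/\pi)\|\varphi\|_V$ for $\varphi\in V$. If $g\in\bL^2$ vanishes outside $\omega$, then $(Pg-g,\varphi)_{\bL^2}=(g,P\varphi-\varphi)_{L^2(\omega)}$, and so
\begin{equation}\label{eq:proj}
\|\Pi(Pg-g)\|_{V'}\le\frac h\pi\|g\| .
\end{equation}
With $c_1:=c(\tau)$ from \eqref{eq:energy} and $K$ from Proposition~\ref{prop:null}, set
\[
q:=\frac{c_1Kh}{\pi},\qquad \Upsilon(\lambda):=c_1^2K^2e^{\lambda\tau}\quad(\lambda\ge0).
\]
Neither $c_1$ nor $K$ depends on the grid. The inequality $q<e^{-\lambda\tau/2}$ is equivalent to the actuator count
\begin{equation}\label{eq:count}
N>2\pi^{-2}\bar I^2\,\Upsilon(\lambda).
\end{equation}
The count in \cite{AFS} has the same form. It contains one more factor, depending only on $\Omega$, which can be absorbed in $\Upsilon$.

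\begin{lemma}[One step]\label{lem:step}
There are $M,C_0>0$ such that, for all $s\ge0$ and $\bar v\in H$, some control $u$ with $\|u\|_{L^2(I_\tau(s);\R^N)}\le K\|\bar v\|$ has the following property. For $\theta\in\{0,1\}$, the solution of \eqref{eq:aux} with $f=\bB u$ satisfies
\begin{equation}\label{eq:step}
\|v\|_{X(I_\tau(s))}\le M\|\bar v\|,\qquad
\|v(s+\tau)\|\le\bigl(q+\theta C_0\|\bar v\|\bigr)\|\bar v\| .
\end{equation}
\end{lemma}

\begin{proof}
Take $g$ and $z$ from Proposition~\ref{prop:null}, and put $u_i(t):=(g(t),\Phi_i)_{\bL^2}$. Then $\bB u=\Pi Pg$ and $|u(t)|_2\le\|g(t)\|$. This gives the bound on $u$, and \eqref{eq:energy} gives the first bound in \eqref{eq:step} with $M:=c_1(1+c_PK)$.

The difference $v-z$ solves the linearized system with zero initial value and forcing $\Pi(Pg-g)-\theta\cN(v)$. Since $z(s+\tau)=0$, estimates \eqref{eq:energy}, \eqref{eq:proj} and \eqref{eq:bounds} give
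\[
\|v(s+\tau)\|\le c_1\Bigl(\frac h\pi K\|\bar v\|+\theta c_LM^2\|\bar v\|^2\Bigr).
\]
This is the second bound, with $C_0:=c_1c_LM^2$.
\end{proof}

One consequence is the feedback theorem \cite[Theorem~1]{AFS}. It is proved in Appendix~\ref{app} and is not used in the rest of this section.

\begin{theorem}\label{thm:feedback}
Assume \eqref{RA}, and let \eqref{eq:count} hold for some $\lambda>0$. There are uniformly bounded linear operators $\mathbf K_\lambda(t):H\to\spn\cU_\omega$, strongly continuous in $t\ge0$, and constants $r_s,\Theta>0$ with the following property. For all $s\ge0$ and $\bar v\in H$ with $\|\bar v\|\le r_s$, the problem
\begin{equation}\label{eq:closed}
\partial_tv+\nu\cA v+\cB(\hat y)v+\cN(v)=\Pi\mathbf K_\lambda(t)v,\qquad v(s)=\bar v,
\end{equation}
is well posed on $I_\infty(s)$, and $\|v(t)\|^2\le\Theta e^{-\lambda(t-s)}\|\bar v\|^2$ for all $t\ge s$.
\end{theorem}

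We turn to Algorithm~\ref{alg}. Each of its steps can be carried out, by the usual direct method.

\begin{proposition}\label{prop:exist}
For $s\ge0$, $\bar v\in H$ and $0<T<\infty$, the functional $J_T(\cdot\,;s,\bar v)$ attains its minimum on $L^2(I_T(s);\R^N)$.
\end{proposition}

\begin{proof}
A minimizing sequence $u_n$ is bounded, because $\beta>0$. By \eqref{eq:energy}, \eqref{eq:bounds} and the equation, its states $w_n$ are bounded in $W(I_T(s))$. Along a subsequence, $u_n\rightharpoonup u$, and $w_n\to w$ weakly in $W(I_T(s))$ and strongly in $L^2(I_T(s);H)$. Thus $w(s)=\bar v$ and $w_n\otimes w_n\to w\otimes w$ in $L^1$. Passing to the limit against test fields in $\mathcal D$ shows that $w$ is the state of $u$. By weak lower semicontinuity, $u$ is a minimizer.
\end{proof}

\begin{definition}
For $T\in(0,\infty]$, $s\ge0$ and $\bar v\in H$, the value function is
\[
V_T(s,\bar v):=\inf\bigl\{J_T(u;s,\bar v):u\in L^2(I_T(s);\R^N)\bigr\}.
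\]
\end{definition}

Since $\ell\ge0$, restricting controls to $I_T(s)$ shows that $V_T\le V_\infty$.

\begin{lemma}[Cost bound]\label{lem:cost}
If $q<1$, there are $r,\gamma>0$ such that $V_\infty(s,\bar v)\le\gamma\|\bar v\|^2$ whenever $s\ge0$ and $\|\bar v\|\le r$.
\end{lemma}

\begin{proof}
Put $\rho:=(1+q)/2<1$ and $r:=(\rho-q)/C_0$. Apply Lemma~\ref{lem:step} with $\theta=1$ on the intervals $I_\tau(s+k\tau)$, $k=0,1,\dots$, each time starting from the state just reached. By induction, $\|v(s+k\tau)\|\le\rho^k\|\bar v\|\le r$. The $k$th interval therefore costs at most $\frac12(\tau M^2+\beta K^2)\rho^{2k}\|\bar v\|^2$. Summing over $k$ gives the claim with $\gamma:=(\tau M^2+\beta K^2)/(2-2\rho^2)$.
\end{proof}

The next lemma says that the cost of any cheap piece of trajectory controls the infinite-horizon value at its starting point.

\begin{lemma}[Switching]\label{lem:switch}
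Let $r,\gamma$ be as in Lemma~\ref{lem:cost}, and let $0<L<\infty$. If a control $u$ on $I_L(s)$ has cost $J:=J_L(u;s,\bar v)\le Lr^2/2$, then
\[
V_\infty(s,\bar v)\le\Bigl(1+\frac{2\gamma}{L}\Bigr)J .
\]
\end{lemma}

\begin{proof}
Let $v$ be the state of $u$, and let $t^*$ minimize $\|v(\cdot)\|$ on $[s,s+L]$. Then $\|v(t^*)\|^2\le2J/L\le r^2$. Following $u$ until $t^*$ and switching to an arbitrary control afterwards shows that $V_\infty(s,\bar v)\le J+V_\infty(t^*,v(t^*))$. By Lemma~\ref{lem:cost}, the last term is at most $2\gamma J/L$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{RA}, and let \eqref{eq:count} hold for some $\lambda\ge0$. Let $\delta>0$ and $\alpha\in(0,1)$. There are $T^*>\delta$ and $d,\zeta,c_H>0$ with the following property. For every finite $T\ge T^*$, every $v_0\in H$ with $\|v_0\|\le d$, and every choice of minimizers in Algorithm~\ref{alg}, the control $u_{rh}$ lies in $L^2((0,\infty);\R^N)$, and
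\begin{gather}
\alpha V_\infty(0,v_0)\le\alpha J_\infty(u_{rh};0,v_0)\le V_T(0,v_0)\le V_\infty(0,v_0),\label{eq:subopt}\\
\|v_{rh}(t)\|^2\le c_He^{-\zeta t}\|v_0\|^2\qquad\text{for all }t\ge0.\label{eq:decay}
\end{gather}
The constants $d,\zeta,c_H$ are independent of $T$ and $v_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:count} we have $q<1$, so Lemma~\ref{lem:cost} provides $r$ and $\gamma$. Put
\[
T^*:=2\delta+\frac{4\gamma^2}{(1-\alpha)\delta},\qquad
a:=\frac{2\gamma}{\delta},\qquad b:=\frac{2\gamma}{T-\delta},\qquad
d:=r\min\{1,a^{-1/2}\}.
\]
For $T\ge T^*$ we have $T-\delta\ge\delta$ and $ab\le1-\alpha$. Split the $i$th optimal cost $E_i:=V_T(t_i,v_i)$ into its implemented and its discarded part:
\[
E_i=A_i+D_i,\qquad
A_i:=\int_{t_i}^{t_{i+1}}\ell(v^i,u^i)\,dt,\qquad
D_i:=\int_{t_{i+1}}^{t_i+T}\ell(v^i,u^i)\,dt .
\]
By Lemma~\ref{lem:cost} and the choice of $d$, we have $E_0\le\gamma\|v_0\|^2\le\delta r^2/2$.

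Suppose that $E_i\le\delta r^2/2$. Then Lemma~\ref{lem:switch} applies to both parts, with $L=\delta$ and $L=T-\delta$. They start at $(t_i,v_i)$ and $(t_{i+1},v_{i+1})$, respectively. Since $V_T\le V_\infty$, we get
\begin{equation}\label{eq:two}
E_i\le(1+a)A_i,\qquad E_{i+1}\le(1+b)D_i .
\end{equation}
The first inequality says that $D_i\le aA_i$. The second then gives
\begin{equation}\label{eq:lyap}
E_{i+1}\le D_i+abA_i\le E_i-\alpha A_i .
\end{equation}
In particular $E_{i+1}\le\delta r^2/2$, so \eqref{eq:two} and \eqref{eq:lyap} hold for all $i$ by induction.

Summing \eqref{eq:lyap} gives $\alpha J_\infty(u_{rh};0,v_0)=\alpha\sum_iA_i\le E_0$. Thus $u_{rh}$ is square integrable and the middle inequality in \eqref{eq:subopt} holds. The outer two follow from the definition of the value functions.

For the decay, put $\zeta:=\alpha/(2\delta(1+a))$. By \eqref{eq:lyap} and \eqref{eq:two},
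\[
E_{i+1}\le\Bigl(1-\frac{\alpha}{1+a}\Bigr)E_i\le e^{-2\zeta\delta}E_i,
\qquad\text{so}\qquad A_i\le E_i\le\gamma e^{-2\zeta t_i}\|v_0\|^2 .
\]
Inequality \eqref{eq:diff} with $f=\bB u_{rh}$ gives $\frac{d}{dt}\|v_{rh}\|^2\le\kappa\,\ell(v_{rh},u_{rh})$, where $\kappa:=2\nu^{-1}(4R^2+c_P^2/\beta)$. Hence $\frac{d}{dt}(e^{\zeta t}\|v_{rh}\|^2)\le(\kappa+2\zeta)e^{\zeta t}\ell(v_{rh},u_{rh})$. Integrating, we find for every $t\ge0$ that
\[
e^{\zeta t}\|v_{rh}(t)\|^2\le\|v_0\|^2+(\kappa+2\zeta)\sum_{i\ge0}e^{\zeta t_{i+1}}A_i
\le\Bigl(1+\frac{(\kappa+2\zeta)\gamma e^{\zeta\delta}}{1-e^{-\zeta\delta}}\Bigr)\|v_0\|^2 .
\]
This is \eqref{eq:decay}.
\end{proof}

\begin{remark}\label{rem:threshold}
The theorems in \cite{AFS} assert that some threshold $\Upsilon$ exists. Their proof chooses it so that a uniformly bounded feedback with values in $\spn\cU_\omega$ stabilizes the linearized system exponentially, uniformly in the initial time. Our argument also covers every actuator family with that property. Replace $\tau$ by a time after which each linear closed-loop solution $z$ has lost at least half of its norm, and let $u$ be the control that the feedback produces along $z$. Then $v-z$ has forcing $-\theta\cN(v)$, so the proof of Lemma~\ref{lem:step} gives \eqref{eq:step} with $q=1/2$ and new constants. The proof of Theorem~\ref{thm:main} uses the actuator count only through \eqref{eq:step} with $q<1$.
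\end{remark}

\section{Concluding remarks}\label{sec:concl}
The RHC theorem of \cite{AFS} follows from null controllability by three short lemmas. Once null controllability and well-posedness are known, the convection term is estimated in only one place, on a time interval of fixed length. Two features of the two-dimensional problem make this possible: weak solutions exist globally and are unique for every control, and $\cN$ obeys the quadratic bound in \eqref{eq:bounds}. The result remains local in the initial state. The actuator threshold involves the Carleman constant $K$, so it gives no practical estimate of the number of actuators required.

\appendix
\section{Proof of Theorem~\ref{thm:feedback}}\label{app}
We use the optimal feedback of a finite-horizon problem with terminal penalty, written with a regularized Gramian. Gramian feedbacks are classical \cite{KP}, and regularized Gramians on successive intervals are used in \cite{HM}. All properties that we need are checked below. Recall that \eqref{eq:count} means $q<e^{-\lambda\tau/2}$. Fix $\varepsilon>0$ such that
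\[
q':=q+\tfrac12K\sqrt\varepsilon<e^{-\lambda\tau/2}.
\]

\noindent\textbf{Step 1: the gain.}
Let $U(t,s)$ be the solution operator of \eqref{eq:aux} with $\theta=0$ and $f=0$. Put $s_k:=k\tau$. For $t\in[s_k,s_{k+1}]$, define $S(t):=U(s_{k+1},t)$, whose norm on $H$ is at most $c_1$.

The map $S(\cdot)$ is strongly continuous on this interval. Indeed, for $\varphi\in V$, the function $U(\cdot,s)\varphi-\varphi$ solves the linearized system with zero initial value and forcing $-(\nu\cA+\cB(\hat y))\varphi$. By \eqref{eq:energy}, $\|U(t,s)\varphi-\varphi\|\le C\sqrt{t-s}\,\|\varphi\|_V$ for $0\le t-s\le\tau$. Now use $S(s)-S(t)=S(t)(U(t,s)-I)$ and the density of $V$ in $H$.

Since $\bB$ is defined on $\R^N$, the map $S(\cdot)\bB$ and its adjoint are continuous in norm. Define
\[
G(t):=\varepsilon I+\int_t^{s_{k+1}}S(\xi)\bB\bB^*S(\xi)^*\,d\xi,\qquad
F(t):=-\bB^*S(t)^*G(t)^{-1}S(t).
\]
As $G(t)\ge\varepsilon I$, the operators $F(t):H\to\R^N$ have norm at most $c_1^2/\varepsilon$. They are strongly continuous on $[s_k,s_{k+1}]$.

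\medskip
\noindent\textbf{Step 2: the linear closed loop.}
Given $\bar v\in H$, put $\psi:=G(s_k)^{-1}S(s_k)\bar v$ and $w(t):=-\bB^*S(t)^*\psi$. Let $z$ solve the linearized system with $z(s_k)=\bar v$ and forcing $\bB w$. By Duhamel's formula,
\[
S(t)z(t)=S(s_k)\bar v-\bigl(G(s_k)-G(t)\bigr)\psi=G(t)\psi .
\]
Hence $w(t)=F(t)z(t)$ and $z(s_{k+1})=\varepsilon\psi$.

Lemma~\ref{lem:step} with $\theta=0$ provides a control $u$ with $\|u\|_{L^2}\le K\|\bar v\|$ for which the final state $e:=S(s_k)\bar v+\int_{s_k}^{s_{k+1}}S(\xi)\bB u(\xi)\,d\xi$ satisfies $\|e\|\le q\|\bar v\|$. Therefore
\begin{align*}
\varepsilon\|\psi\|^2+\|w\|_{L^2}^2
&=(G(s_k)\psi,\psi)_H=(S(s_k)\bar v,\psi)_H=(e,\psi)_H+(u,w)_{L^2}\\
&\le q\|\bar v\|\,\|\psi\|+\tfrac14K^2\|\bar v\|^2+\|w\|_{L^2}^2 .
\end{align*}
Thus $Z:=\varepsilon\|\psi\|$ satisfies $Z^2\le q\|\bar v\|Z+\frac14\varepsilon K^2\|\bar v\|^2$, and we conclude that
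\begin{equation}\label{eq:linear}
\|z(s_{k+1})\|=Z\le q'\|\bar v\| .
\end{equation}

\noindent\textbf{Step 3: the nonlinear closed loop.}
The gain $F$ may jump at the times $s_k$. To remove the jumps, take $\eta>0$ and put
\[
\chi(t):=\min\{1,\eta^{-1}\dist(t,\tau\mathbb Z)\},\qquad
\mathbf K_\lambda(t)\varphi:=\chi(t)\sum_{i=1}^N(F(t)\varphi)_i\,\Phi_i .
\]
This family is strongly continuous on $[0,\infty)$ and bounded by $c_1^2/\varepsilon$, and $\Pi\mathbf K_\lambda=\chi\bB F$. The operators $\bB F$ and $\chi\bB F$ are uniformly bounded from $H$ to $V'$, which is the only property of $\cB(\hat y)$ used in the proof of Proposition~\ref{prop:energy}. That proposition therefore remains true, with a larger $R$, when either of them is subtracted from $\cB(\hat y)$. In particular, \eqref{eq:closed} is globally well posed, and
\begin{equation}\label{eq:Mprime}
\|v\|_{X(I_\tau(t))}\le M'\|v(t)\|\qquad(t\ge s),
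\end{equation}
with $M'\ge1$ independent of $s$, $t$ and $\eta$.

Let $s_k\ge s$, and let $z$ be as in Step~2 with $z(s_k)=v(s_k)$. On $(s_k,s_{k+1})$,
\[
\bigl(\partial_t+\nu\cA+\cB(\hat y)-\bB F\bigr)(v-z)=(\chi-1)\bB Fv-\cN(v),
\]
and $\chi=1$ outside a subset of measure at most $2\eta$. The energy estimate, together with \eqref{eq:bounds}, \eqref{eq:linear} and \eqref{eq:Mprime}, gives
\[
\|v(s_{k+1})\|\le\bigl(q'+C\sqrt\eta+C\|v(s_k)\|\bigr)\|v(s_k)\|,
\]
with $C$ independent of $k$, $\eta$ and $v$. Choose $\eta,r'>0$ with $q'+C\sqrt\eta+Cr'\le e^{-\lambda\tau/2}$, and put $r_s:=r'/M'$.

Now let $\|\bar v\|\le r_s$, and let $s_j$ be the first grid point with $s_j\ge s$. By \eqref{eq:Mprime}, $\|v(t)\|\le M'\|\bar v\|\le r'$ on $[s,s_j]$. By induction, $\|v(s_{j+n})\|\le M'e^{-\lambda n\tau/2}\|\bar v\|$ for all $n\ge0$. For $t\in[s_{j+n},s_{j+n+1}]$ we have $t-s\le(n+2)\tau$. One more application of \eqref{eq:Mprime} gives the asserted decay, with $\Theta:=(M')^4e^{2\lambda\tau}$. \qed

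\end{document}
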